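\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\um}{\underline{m}}
\newcommand{\uF}{\underline{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\Res}{Res}

\title{A short proof of the expansion of the centering parameter\\
in the CLT for a spiked population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the expansion, due to Wang, Silverstein and
Yao, of the centering parameter in the central limit theorem for linear
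spectral statistics under a spiked population. The Mar\v{c}enko--Pastur
equation is used only near infinity, where it yields an exact formula for the
effect of the spikes. The expansion and its $O(n^{-2})$ remainder follow for
all ratios of dimension to sample size at once, and the support of the spiked
law need not be located beforehand. As an application, the asymptotic power of
the corrected likelihood ratio test is recovered in a few lines.
\end{abstract}

\section{Introduction}

Let $Z_n$ be a $p\times n$ matrix whose entries are i.i.d.\ with mean zero,
unit variance and finite fourth moment, and let $y_n=p/n\to y\in(0,\infty)$.
Given a population covariance matrix $\Sigma_p$, form the sample covariance
matrix $S_n=\frac1n\Sigma_p^{1/2}Z_nZ_n^*\Sigma_p^{1/2}$. If the spectral
distribution $H_n$ of $\Sigma_p$ tends to $H$, then that of $S_n$ tends to a
nonrandom law $F^{y,H}$ \citep{MP,S95}. For $H=\delta_1$ this is the
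Mar\v{c}enko--Pastur law $G^y$. Its support is
$[(1-\sqrt y)^2,(1+\sqrt y)^2]$, together with the origin when $y>1$.

In the spiked population model of \citet{J01},
\begin{equation}\label{model}
 H_n=\frac{p-M}{p}\,\delta_1+\frac1p\sum_{i=1}^k n_i\delta_{a_i},
 \qquad M=n_1+\dots+n_k,
\end{equation}
where the distinct spikes $a_i\ne1$ and their multiplicities $n_i$ do not
depend on $n$. Write $F(f)=\int f\,dF$. The central limit theorem (CLT) of
\citet{BS04} centers the linear spectral statistic $\tr f(S_n)$ at
$pF^{y_n,H_n}(f)$, a quantity that the spikes move by an amount of order one.
\citet{WSY} expanded $F^{y_n,H_n}(f)$ up to an error $O(n^{-2})$. Their proof
takes the Stieltjes transform as a new variable along contours that run close
to the support of $F^{y_n,H_n}$. It therefore has to locate this support and
the images of these contours, for which it draws on \citet{SC95} and
\citet{BaikS06}. The images change shape at $y_n=1$, so the cases $y_n<1$,
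$y_n>1$ and $y_n=1$ are treated separately.

The first-order effect of the spikes has since been obtained in other ways.
\citet{PMC} expressed it as a single integral for complex Wishart matrices
with one spike, by the Coulomb fluid method. \citet[Section~4.2]{Sh18}
computed it by infinitesimal free probability, and \citet[Theorem~4.1]{D17}
identified it, for general $H$, with the weak derivative of the map
$H\mapsto F^{y,H}$. The functional $D_n$ below is a contour form of this known
correction. These results are limit statements, which correspond to a
remainder $o(n^{-1})$.

In this note we prove the full theorem of \citet{WSY} by starting with entire
test functions. For these, the change of variable can be made on a large
circle, where it needs no analysis, and one integration by parts gives an
exact formula for $F^{y_n,H_n}(f)-G^{y_n}(f)$. The formula bounds the remainder
and also locates the support, so Runge's theorem extends it to all analytic
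$f$. The change of variable itself is that of \citet{BS04} and \citet{WSY};
near infinity it is the residue form of Lagrange inversion. The use of one
circle for the bulk and one for each distant spike also comes from \citet{WSY}.

Section~\ref{main} states and proves the theorem. Section~\ref{application}
applies the result to a test for spikes, and the Appendix evaluates the two
integrals needed there.

\section{Expansion of the centering parameter}\label{main}

We need only the defining property of $F^{y_n,H_n}$ \citep{S95}. The companion
law $\uF=(1-y_n)\delta_0+y_nF^{y_n,H_n}$ is a probability measure, compactly
supported because $H_n$ is, and its Stieltjes transform
$\um(z)=\int(x-z)^{-1}d\uF(x)$ satisfies
\begin{equation}\label{MPeq}
 z=-\frac1{\um}+y_n\int\frac{t}{1+t\um}\,dH_n(t)
\end{equation}
in the upper half-plane, and hence for all large $|z|$. The same holds for
$G^{y_n}$, with $\delta_1$ in place of $H_n$.

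Put
\[
 z_n(m)=-\frac1m+\frac{y_n}{1+m},\qquad
 \phi_n(w)=z_n(-1/w)=w+\frac{y_nw}{w-1},
\]
and let $\phi$ be $\phi_n$ with $y$ in place of $y_n$. Recall the usual
parametrization of the bulk,
\begin{equation}\label{circle}
 \phi(1+\sqrt y\,e^{\ii\theta})=1+y+2\sqrt y\cos\theta\in\supp G^y,
\end{equation}
which holds equally for $\phi_n$ and $y_n$. A spike is \emph{distant} if
$|a_i-1|>\sqrt{y_n}$ and \emph{close} otherwise. The distant ones are numbered
$a_1,\dots,a_{k_1}$. As in \citet{WSY}, the spikes are positive when
$y_n\ge1$. When $y_n<1$ a zero spike is allowed, with $-1/0=\infty$.

The test function will be analytic on an open set $U$, not necessarily
connected, that contains
\[
 \Lambda=\supp G^y\cup\{\phi(a_i):|a_i-1|>\sqrt y\}.
\]
Replacing $U$ if necessary by the set of points within a small distance of
$\Lambda$, we assume without loss of generality that its complement in the
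Riemann sphere is connected.

Call a contour $\cC_1$ (a finite sum of closed curves) \emph{admissible} if
$z_n(\cC_1)\subset U$ and its winding number is
\[
 1\ \text{ about $-1$ and about $-1/a_i$ for $i>k_1$},\qquad
 0\ \text{ about $0$ and about $-1/a_i$ for $i\le k_1$}.
\]
For large $n$ such contours are obtained, thanks to \eqref{circle}, by applying
$m=-1/w$ to the circle $|w-1|=\rho$ with $\rho$ slightly larger than
$\sqrt{y_n}$:
\begin{enumerate}
\item if $y_n<1$, take the counterclockwise circle with diameter
$[\frac{-1}{1-\rho},\frac{-1}{1+\rho}]$;
\item if $y_n\ge1$, take the clockwise circle with diameter
$[\frac{-1}{1+\rho},\frac1{\rho-1}]$ and add a large counterclockwise circle
about the origin, on which $z_n$ is close to $0\in\supp G^{y_n}$.
\end{enumerate}
They enclose $[\frac{-1}{1-\sqrt{y_n}},\frac{-1}{1+\sqrt{y_n}}]$ and
$[-1,\frac{-1}{1+\sqrt{y_n}}]$ respectively. Up to deformation, they are the
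contours constructed by \citet{WSY}.

\begin{theorem}[Wang, Silverstein and Yao]\label{thm}
Assume \eqref{model} and $y_n\to y\in(0,\infty)$, and let $f$ be analytic on
$U$. Then, for any admissible contours $\cC_1$,
\begin{align}
 F^{y_n,H_n}(f)
 ={}&-\frac1{2\pi\ii p}\oint_{\cC_1}f(z_n(m))
   \Big(\frac M{y_nm}-\sum_{i=1}^k\frac{n_ia_i^2m}{(1+a_im)^2}\Big)dm\notag\\
 &+\frac1{2\pi\ii p}\oint_{\cC_1}f'(z_n(m))
   \sum_{i=1}^k\frac{(1-a_i)n_i}{(1+a_im)(1+m)}
   \Big(\frac1m-\frac{y_nm}{(1+m)^2}\Big)dm\notag\\
 &+\Big(1-\frac Mp\Big)G^{y_n}(f)
  +\frac1p\sum_{i=1}^{k_1}n_if(\phi_n(a_i))+O(n^{-2}).\label{expansion}
\end{align}
\end{theorem}

\begin{proof}
In Steps 1--3 the function $f$ is entire. Step 4 removes this restriction.

\medskip\noindent\underline{Step 1: an exact formula.}
Set
\[
 r(w)=\sum_{i=1}^kn_i\Big(\frac1{w-a_i}-\frac1{w-1}\Big),\qquad
 \psi_t(w)=\phi_n(w)+\frac tn\,w^2r(w)\quad(0\le t\le1).
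\]
In the variable $w=-1/\um(z)$, equation \eqref{MPeq} reads $z=\psi_1(w)$.
Since $w=z+O(1)$ at infinity, a large circle in $z$ becomes a curve winding
once around $0$, $1$ and all the $a_i$. Let $P$ be a primitive of $f$.
Cauchy's formula and an integration by parts give, on large circles,
\begin{equation}\label{lagrange}
 \uF(f)=-\frac1{2\pi\ii}\oint f(z)\um(z)\,dz
 =\frac1{2\pi\ii}\oint f(\psi_1(w))\psi_1'(w)\frac{dw}w
 =\frac1{2\pi\ii}\oint P(\psi_1(w))\frac{dw}{w^2}.
\end{equation}
The same holds for $(1-y_n)\delta_0+y_nG^{y_n}$ with $\psi_0=\phi_n$ in place
of $\psi_1$. Subtract the two identities, and use $ny_n=p$ and
$P(\psi_1)-P(\psi_0)=n^{-1}w^2r\int_0^1f(\psi_t)\,dt$, to get
\begin{equation}\label{exact}
 F^{y_n,H_n}(f)=G^{y_n}(f)
 +\frac1{2\pi\ii p}\int_0^1\!\oint_\Gamma f(\psi_t(w))\,r(w)\,dw\,dt.
\end{equation}
The integrand is analytic off $\{1,a_1,\dots,a_k\}$, so $\Gamma$ may be any
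contour winding once around each of these points.

\medskip\noindent\underline{Step 2: the remainder.}
Fix $\eps>0$ such that the $3\eps$-neighborhood of $\Lambda$ lies in $U$, and
let $K$ be the closed $\eps$-neighborhood of $\Lambda$. Let $\Gamma$ consist
of the circle $|w-1|=\sqrt y+\delta$ and the circles $|w-a_i|=\delta$ for
$|a_i-1|>\sqrt y$, all counterclockwise. By \eqref{circle}, we can fix
$\delta>0$ so small that these circles bound disjoint closed discs and
$\phi(\Gamma)$ lies in the interior of $K$.

As $n\to\infty$, $\psi_t\to\phi$ uniformly on $\Gamma$ and in $t$. So there is
an $n_0$ such that, for $n\ge n_0$, the set $K$ contains every
$\psi_t(\Gamma)$, as well as $\supp G^{y_n}$ and the points $\phi_n(a_i)$,
$i\le k_1$. (For large $n$ a distant spike has $|a_i-1|\ge\sqrt y$, so that
$\phi(a_i)\in\Lambda$, by \eqref{circle} in the case of equality.) Define
\[
 D_n(f)=\frac1{2\pi\ii}\oint_\Gamma f(\phi_n(w))\,r(w)\,dw.
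\]
Since $f(\psi_t)-f(\phi_n)=n^{-1}w^2r\int_0^tf'(\psi_s)\,ds$, formula
\eqref{exact} gives, for $n\ge n_0$,
\begin{align}
 \Big|F^{y_n,H_n}(f)-G^{y_n}(f)-\frac1pD_n(f)\Big|
   &\le\frac C{n^2}\sup_K|f'|,\label{remainder}\\
 |F^{y_n,H_n}(f)|&\le C\sup_K|f|,\label{bound}
\end{align}
where $C$ depends on neither $n$ nor $f$.

\medskip\noindent\underline{Step 3: the main term.}
We check that the explicit terms of \eqref{expansion} add up to
$G^{y_n}(f)+D_n(f)/p$. Let $I$ be the sum of the two integral terms, and put
$h=f\circ z_n$. As $\frac1m-\frac{y_nm}{(1+m)^2}=mz_n'(m)$, the second
integrand is $h'(m)\sum_in_i\big(\frac1{1+a_im}-\frac1{1+m}\big)$. Integrate it
by parts, add the first, and substitute $m=-1/w$:
\begin{align*}
 pI&=\frac1{2\pi\ii}\oint_{\cC_1}h(m)\Big\{\sum_{i=1}^k\frac{n_ia_i}{1+a_im}
      -\frac M{(1+m)^2}-\frac M{y_nm}\Big\}dm\\
 &=\frac1{2\pi\ii}\oint_{\cC_1}h(m)\Big\{\sum_{i=1}^kn_i
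      \Big(\frac{a_i}{1+a_im}-\frac1{1+m}\Big)-\frac M{y_n}\,mz_n'(m)\Big\}dm\\
 &=\frac1{2\pi\ii}\oint_{\Gamma_1}f(\phi_n(w))
      \Big\{r(w)+\frac M{y_n}\frac{\phi_n'(w)}w\Big\}dw.
\end{align*}
Because $\frac{dw}{w-a}=\frac{a\,dm}{1+am}-\frac{dm}m$, the image $\Gamma_1$ of
$\cC_1$ has winding number one about $1$ and the close spikes, and zero about
$0$ and the distant spikes. The term in $r$ is therefore $D_n(f)$ minus the
residues $n_if(\phi_n(a_i))$, $i\le k_1$.

For the other term, $f(\phi_n(w))\phi_n'(w)/w$ is analytic off $\{0,1\}$. Its
residue at $0$ is $(1-y_n)f(0)$, and by \eqref{lagrange} for $\psi_0$ its two
residues sum to $(1-y_n)f(0)+y_nG^{y_n}(f)$. Its residue at $1$ is thus
$y_nG^{y_n}(f)$. Hence, as required,
\begin{equation}\label{identify}
 pI=D_n(f)-\sum_{i=1}^{k_1}n_if(\phi_n(a_i))+MG^{y_n}(f).
\end{equation}

\medskip\noindent\underline{Step 4: general $f$.}
Fix $n\ge n_0$ and a real $x_0\notin U$. For $z\in K$ we have
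$|\operatorname{Re}z-x_0|\ge2\eps$ and $|\operatorname{Im}z|\le\eps$, so
$(z-x_0)^2$ has real part at least $3\eps^2$. Applying \eqref{bound} to the
entire function $e^{-\tau(z-x_0)^2}$, $\tau>0$, gives
\[
 e^{-\tau\eps^2}F^{y_n,H_n}\big([x_0-\eps,x_0+\eps]\big)\le Ce^{-3\tau\eps^2}.
\]
Letting $\tau\to\infty$ shows that this interval carries no mass. Thus
$\supp F^{y_n,H_n}\subset U$.

Now let $f$ be analytic on $U$. Since the complement of $U$ in the sphere is
connected, Runge's theorem \citep[Theorem~13.9]{Rudin} provides polynomials
converging to $f$ uniformly on compact subsets of $U$, and their derivatives
converge likewise to $f'$. Each term of \eqref{remainder} and \eqref{identify}
involves $f$ and $f'$ only on a compact subset of $U$. Both relations
therefore hold for $f$, with the same $C$ and $n_0$, and together they are
\eqref{expansion}.
\end{proof}

\begin{remark}
At two points we have followed the proof of Theorem~1 in \citet{WSY} rather
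than the literal wording of its statement, and both readings are forced.
First, the last sum in \eqref{expansion} uses $\phi_n$. For $f(x)=x$ and one
distant spike $a_1>0$, using $\phi$ would add an error of order $|y_n-y|/n$.
Second, their statement calls $\cC_1$ clockwise when $y_n\ge1$. This describes
the inner circle in (ii), to which their proof attaches the large circle. A
simple clockwise loop around $[-1,\frac{-1}{1+\sqrt{y_n}}]$ would give the
wrong sign. Indeed, for $f(x)=x$ and one simple spike $a_1\in(1,1+\sqrt y)$ we
have $I=a_1/p$, whereas that loop gives $-a_1/p$.
\end{remark}

\section{An application to the power of a test for spikes}\label{application}

For computation, the form \eqref{remainder} of the expansion is the more
convenient one. Suppose that $y<1$, that all $a_i>0$, and that the entries of
$Z_n$ are real with fourth moment $3$. Let $g(x)=x-\log x-1$. With or without
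spikes, the CLT of \citet{BS04} gives
\[
 \tr g(S_n)-pF^{y_n,H_n}(g)\Rightarrow N(\mu,\sigma^2),\qquad
 \mu=-\tfrac12\log(1-y),\quad\sigma^2=-2\log(1-y)-2y.
\]
These constants were computed by \citet{BJYZ}. Their corrected likelihood
ratio test rejects $\Sigma_p=I_p$ at level $\alpha$ when
$\tr g(S_n)-pG^{y_n}(g)>\mu+\sigma\Phi^{-1}(1-\alpha)$, where $\Phi$ is the
standard normal distribution function. The Appendix shows that, for large $n$,
\begin{equation}\label{two}
 D_n(x)=\sum_{i=1}^kn_i(a_i-1),\qquad D_n(\log x)=\sum_{i=1}^kn_i\log a_i.
\end{equation}
As $D_n(1)=0$, it follows from \eqref{remainder} that
$pF^{y_n,H_n}(g)-pG^{y_n}(g)=\sum_in_ig(a_i)+O(n^{-1})$. The power against
\eqref{model} therefore tends to
\[
 1-\Phi\bigg(\Phi^{-1}(1-\alpha)
 -\frac{\sum_{i=1}^kn_i(a_i-1-\log a_i)}{\sqrt{-2\log(1-y)-2y}}\bigg).
\]
This is the formula of \citet{WSY}, which \citet{OMH} had obtained for one
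simple close spike.

\appendix
\section{Proof of \eqref{two}}

Take for $U$ the right half-plane, which contains $\Lambda$. Choose $\delta$
so small that the closed discs bounded by $\Gamma$ also lie in this half-plane,
and let $n$ be so large that $y_n<\sqrt y$.

Suppose that $f\circ\phi_n=u+v$ on $\Gamma$, where $u$ is analytic on the
closed discs and $v$ is analytic and bounded on and outside $\Gamma$. Since
$r(w)=O(w^{-2})$ at infinity, $\oint_\Gamma vr\,dw=0$, and so
\[
 D_n(f)=\sum_{i=1}^kn_i\{u(a_i)-u(1)\}.
\]
Both formulas in \eqref{two} now follow from the decompositions
\[
 \phi_n(w)=w+\frac{y_nw}{w-1},\qquad
 \log\phi_n(w)=\log w+\log\Big(1+\frac{y_n}{w-1}\Big).
\]
The second holds with principal branches, because $w$ has positive real part
on the discs and $1+y_n/(w-1)$ has positive real part on and outside $\Gamma$.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2009)]{BJYZ}
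Bai, Z.D., Jiang, D., Yao, J.F. and Zheng, S. (2009).
Corrections to LRT on large-dimensional covariance matrix by RMT.
\emph{Ann. Statist.} \textbf{37}, 3822--3840.

\bibitem[Bai and Silverstein(2004)]{BS04}
Bai, Z.D. and Silverstein, J.W. (2004).
CLT for linear spectral statistics of large-dimensional sample covariance
matrices. \emph{Ann. Probab.} \textbf{32}, 553--605.

\bibitem[Baik and Silverstein(2006)]{BaikS06}
Baik, J. and Silverstein, J.W. (2006).
Eigenvalues of large sample covariance matrices of spiked population models.
\emph{J. Multivariate Anal.} \textbf{97}, 1382--1408.

\bibitem[Dobriban(2017)]{D17}
Dobriban, E. (2017).
Sharp detection in PCA under correlations: all eigenvalues matter.
\emph{Ann. Statist.} \textbf{45}, 1810--1833. arXiv:1602.06896.

\bibitem[Johnstone(2001)]{J01}
Johnstone, I.M. (2001).
On the distribution of the largest eigenvalue in principal components analysis.
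\emph{Ann. Statist.} \textbf{29}, 295--327.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MP}
Mar\v{c}enko, V.A. and Pastur, L.A. (1967).
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR-Sb.} \textbf{1}, 457--483.

\bibitem[Onatski et~al.(2013)]{OMH}
Onatski, A., Moreira, M.J. and Hallin, M. (2013).
Asymptotic power of sphericity tests for high-dimensional data.
\emph{Ann. Statist.} \textbf{41}, 1204--1231. arXiv:1306.4867.

\bibitem[Passemier et~al.(2014)]{PMC}
Passemier, D., McKay, M.R. and Chen, Y. (2014).
Asymptotic linear spectral statistics for spiked Hermitian random matrix models.
arXiv:1402.6419.

\bibitem[Rudin(1987)]{Rudin}
Rudin, W. (1987).
\emph{Real and Complex Analysis}, 3rd edition. McGraw-Hill.

\bibitem[Shlyakhtenko(2018)]{Sh18}
Shlyakhtenko, D. (2018).
Free probability of type B and asymptotics of finite-rank perturbations of
random matrices. \emph{Indiana Univ. Math. J.} \textbf{67}, 971--991.
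arXiv:1509.08841.

\bibitem[Silverstein(1995)]{S95}
Silverstein, J.W. (1995).
Strong convergence of the empirical distribution of eigenvalues of large
dimensional random matrices.
\emph{J. Multivariate Anal.} \textbf{55}, 331--339.

\bibitem[Silverstein and Choi(1995)]{SC95}
Silverstein, J.W. and Choi, S.I. (1995).
Analysis of the limiting spectral distribution of large dimensional random
matrices. \emph{J. Multivariate Anal.} \textbf{54}, 295--309.

\bibitem[Wang et~al.(2013)]{WSY}
Wang, Q., Silverstein, J.W. and Yao, J.F. (2013).
A note on the CLT of the LSS for sample covariance matrix from a spiked
population model. arXiv:1304.6164. Published in \emph{J. Multivariate Anal.}
\textbf{130} (2014), 194--207. Numbering and wording cited here are those of
the preprint.

\end{thebibliography}
\end{document}
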